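\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{open}{Open question}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{The independence and chromatic numbers of the Birkhoff graph, up to a constant factor when $n$ is a power of two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Konstantinova describe the Hamming distance on permutations by the Cayley graph of the symmetric group generated by all cycles. This is also the graph of the Birkhoff polytope, and its independent sets are the permutation codes that detect one cyclic error of arbitrary length. Let $\Phi(n)=4^n n^{-\frac14\log_2n-\beta}$, where $\beta=\frac14+\frac12\log_2(2\pi)$. We prove that every independent set has $O(n!/\Phi(n))$ elements, improving the bound $O(n!/1.97^n)$ of Coregliano and Jeronimo. Together with their colourings, this shows that the independence number is $\Theta(n!/\Phi(n))$ and the chromatic number is $\Theta(\Phi(n))$ when $n$ is a power of two. For all $n$, both numbers are determined within a factor $O(n^2)$.
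\end{abstract}

\end{frontmatter}

\section{Introduction}

In the reconstruction theory of V.~Levenshtein~\cite{L}, a channel can be described by an error graph, whose vertices are words and whose edges are single errors. For permutations with Hamming errors, Wang and Konstantinova~\cite{WK} use the Cayley graph $\Sym_n(H)$, where $H$ is the set of all cycles of length at least two. One error moves the symbols in some positions cyclically, and weighting each cycle by its length gives the Hamming distance. They determine the largest intersection of two balls of radius $r$ whose centers are at distance at least $2r$.

A basic question about any error graph is how many words can be chosen so that every single error is detected. For $\Sym_n(H)$ the answer is the independence number $\alpha_n$. The chromatic number $\chi_n$ is the least number of values of a checksum that detects every such error.

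The graph $\Sym_n(H)$ is the $1$-skeleton of the Birkhoff polytope. Under this name it was studied by Kane, Lovett and Rao~\cite{KLR}, because $n!/\alpha_n$ bounds from below the field size of the maximally recoverable grid codes of~\cite{G}; see also~\cite{BDG,BG}. They proved $\alpha_n\leqslant n!/2^{(n-4)/2}$, and $\alpha_n\geqslant n!/4^n$ when $n$ is a power of two. Coregliano and Jeronimo~\cite{CJ} proved $\alpha_n=O(n!/1.97^n)$, conjectured that $1.97$ can be replaced by $2-o(1)$, and improved the construction.

In this paper we show that their construction for powers of two is optimal up to a constant factor. Put
$$\Phi(x)=4^x\,x^{-\frac14\log_2x-\beta},\qquad \beta=\tfrac14+\tfrac12\log_2(2\pi)=1.575\ldots$$
We prove that $\alpha_n=O(n!/\Phi(n))$ for all $n$. It follows that
$$\alpha_n=\Theta\big(n!/\Phi(n)\big)\quad\text{and}\quad\chi_n=\Theta\big(\Phi(n)\big)\qquad\text{for }n=2^k,$$
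and that both numbers are known within a factor $O(n^2)$ for every $n$. The main step is a structure theorem. If an independent set is $4$-spread, as defined in Section~\ref{s2}, then at least half of its members, up to an exponentially small proportion, send one fixed set of between $n/4$ and $n/2$ positions to the same set of symbols.

Density increments and hook characters were already used for this problem in~\cite{KLR,CJ}. Spread families also appear as the global sets of~\cite{KL}, and our use of small fixed matchings follows the spread approximation method~\cite{KZ}. The dimension count in Lemma~\ref{moment} resembles the postselection technique~\cite{CKR}, and joining paths by short connections is familiar from the absorbing method~\cite{RRS}. The new ingredients are a bound on the hook Fourier coefficients that is valid for every constant spread parameter, and a linking procedure that can use a single edge across a cut.

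The paper has the following plan. Section~\ref{s2} fixes notation, and Section~\ref{s3} gives two facts about $\Sym_n(H)$. Section~\ref{s4} contains the key technical lemma. In Sections~\ref{s5} and~\ref{s6} we prove the structure theorem, and in Section~\ref{s7} we deduce the bounds on $\alpha_n$ and $\chi_n$.

\section{Preliminaries}\label{s2}

We regard a bijection $\pi$ as a perfect matching between \emph{rows} and \emph{columns}, with edges $(i,\pi(i))$. A \emph{family of order $N$} is a nonempty set $F$ of bijections between two fixed $N$-sets. Its density is $\mu(F)=|F|/N!$, and probabilities refer to a uniformly random $\pi\in F$. For a matching $\rho$, put $F(\rho)=\{\pi\setminus\rho:\rho\subseteq\pi\in F\}$. Write $(N)_k=N!/(N-k)!$. The family is \emph{$C$-spread} if every matching $\rho$ with $k$ edges satisfies
$$\Pr(\rho\subseteq\pi)\leqslant C^k/(N)_k,\qquad\text{or equivalently}\qquad \mu(F(\rho))\leqslant C^k\mu(F).$$

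A set $S$ of rows and a set $T$ of columns divide the vertices into two \emph{sides}, namely $S\cup T$ and its complement. An edge \emph{crosses} $(S,T)$ if its ends are on different sides. Thus $\pi(S)=T$ if and only if no edge of $\pi$ crosses $(S,T)$.

Let $P_\pi$ be the matrix of $\pi$, and let $J$ be the all-one matrix. The \emph{kernel} of $F$ is the doubly stochastic matrix $Y(F)=\E P_\pi$. We use the Frobenius inner product and norm. Let $\Lambda^mX$ be the matrix of $m\times m$ minors of $X$. Then $\Lambda^m(XY)=\Lambda^mX\,\Lambda^mY$, and
\begin{equation}\label{det}
\det(I-XY^T)=\sum_m(-1)^m\langle\Lambda^mX,\Lambda^mY\rangle,\qquad \|\Lambda^mX\|^2\leqslant\frac{\|X\|^{2m}}{m!}.
\end{equation}
Put $M_m(F)=\E\,\Lambda^mP_\pi$. Its $(U,V)$ entry is at most $\Pr(\pi(U)=V)$ in absolute value.

We use two standard inequalities.

\emph{Cheeger's inequality}~\cite{SJ}. If a doubly stochastic $N\times N$ matrix has second singular value $s$, then there are $S,T$ with $0<|S|+|T|\leqslant N$ such that the entries crossing $(S,T)$ sum to at most $\sqrt{2(1-s)}\,(|S|+|T|)$.

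\emph{Maurey's inequality}~\cite{M}. If a function on $\Sym_a$ changes by at most $\lambda$ under a transposition, then at a uniformly random permutation it deviates from its mean by at least $t$ with probability at most $2e^{-ct^2/(a\lambda^2)}$. Here $c>0$ is absolute.

\section{The Cayley graph generated by all cycles}\label{s3}

Permutations $\pi,\tau$ are adjacent in $\Sym_n(H)$ if $\tau^{-1}\pi$ has exactly one nontrivial cycle. We call an independent set a \emph{code}. Direct the edges of $\pi$ from rows to columns and those of $\tau$ from columns to rows. Then adjacency means that $\pi\cup\tau$ is one directed cycle together with some common edges.

\begin{lemma}\label{hook}
Let $\pi,\tau$ be bijections of order $N$ with $\operatorname{sgn}(\tau^{-1}\pi)=(-1)^{N-1}$, and let $\Pi=I-J/N$. Then
$$2\sideset{}{'}\sum_{0\leqslant m\leqslant (N-1)/2}(-1)^m\langle\Lambda^m(\Pi P_\pi\Pi),\Lambda^m(\Pi P_\tau\Pi)\rangle$$
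equals $N$ if $\tau^{-1}\pi$ is an $N$-cycle, and equals $0$ otherwise. The prime means that a term with $m=(N-1)/2$ has weight $1/2$.
\end{lemma}
\begin{proof}
Let $O$ be the restriction of $P_\pi P_\tau^T$ to the vectors with sum zero. If $\tau^{-1}\pi$ has cycle lengths $\ell_i$, then $\det(I-zO)=\prod_i(1-z^{\ell_i})/(1-z)$, which has the stated value at $z=1$. The inner product in the sum is $\operatorname{tr}\Lambda^mO$. Since $O$ is orthogonal with determinant $(-1)^{N-1}$, the number $(-1)^m\operatorname{tr}\Lambda^mO$ is unchanged when $m$ is replaced by $N-1-m$.
\end{proof}

\begin{lemma}\label{colour}
We have $\chi_n=O(n^2\Phi(n))$. If $n$ is a power of two, then $\chi_n=O(\Phi(n))$.
\end{lemma}
\begin{proof}
Put $n_i=\lceil n/2^i\rceil$. By~\cite[Theorem 1.5]{CJ}, $\chi_n\leqslant\prod_{i\geqslant0}\binom{n_i}{n_{i+1}}$, and the bound may be multiplied by $2/n$ when $n$ is a power of two. The choice of $\beta$ gives
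\begin{equation}\label{phi}
\Phi(x)/\Phi(x/2)=2^x/\sqrt{2\pi x}.
\end{equation}
By Stirling's formula, $\binom{x}{\lceil x/2\rceil}\Phi(\lceil x/2\rceil)/\Phi(x)$ is $2+O(1/x)$ for even $x$ and at most $4+O(1/x)$ for odd $x$. Multiplying these estimates proves both bounds.
\end{proof}

\section{The key technical lemma}\label{s4}

For a real matrix $W$ indexed by the $m$-subsets of $[k]=\{1,\ldots,k\}$, put
$$r(U)=\sum_VW(U,V)^2,\qquad Q(W)=\Big(\sum_{U,U'}r(U)r(U')2^{-|U\setminus U'|}\Big)^{1/4}.$$
Clearly $Q(W)\leqslant\|W\|$.

\begin{lemma}\label{moment}
For a uniformly random $\pi\in\Sym_k$ and every integer $q\geqslant1$,
$$\E\langle W,\Lambda^mP_\pi\rangle^{2q}\leqslant(k+1)^{4^q}(2Q(W))^{2q}.$$
\end{lemma}
\begin{proof}
Extend $W$ by zero to the exterior algebra $\Lambda\mathbb R^k$. For $B\subseteq[k]$, let $E_B$ be the average of $(\Lambda P_\pi)^{\otimes2q}$ over the permutations supported in $B$, and put $E=E_{[k]}$. These are orthogonal projections, and $E=E_BE$.

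The wedge product identifies $\Lambda\mathbb R^B\otimes\Lambda\mathbb R^{[k]\setminus B}$ with $\Lambda\mathbb R^k$. Permutations supported in $B$ act on the first factor only, so $E_B=E'_B\otimes I$. Both groups act by signed permutations of a basis. Hence the ranks of $E$ and $E'_B$ are at most the corresponding numbers of orbits on $2q$-tuples of subsets. An orbit is determined by the sizes of the cells of a Venn diagram, so both ranks are at most $(k+1)^{4^q}$.

Let $\operatorname{inv}(X,X')$ count the pairs $(x,x')\in X\times X'$ with $x>x'$. Let $W_B$ have rows $X\subseteq B$, columns $(X',V)$ with $X'\subseteq[k]\setminus B$, and entries $(-1)^{\operatorname{inv}(X,X')}W(X\cup X',V)$. The required moment equals
$$\langle W^{\otimes2q},E\rangle\leqslant\|E\|\,\|E_BW^{\otimes2q}\|=\|E\|\,\|E'_BW_B^{\otimes2q}\|\leqslant(k+1)^{4^q}\|W_B\|_{\rm op}^{2q}.$$
It remains to choose $B$. With $D=U\triangle U'$, $Z=D\cap B$ and $s_D(Z)=(-1)^{\operatorname{inv}(Z,D\setminus Z)}$, expansion gives
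$$\operatorname{tr}(W_BW_B^T)^2=\sum_{U,U',V,V'}s_D(Z)W(U,V)W(U',V')W(U\triangle Z,V)W(U'\triangle Z,V').$$
Average over a uniformly random $B$. Fix $V,V',D$ and $K=U\cap U'$, and put $g(X)=W(K\cup X,V)W(K\cup(D\setminus X),V')$ for $X\subseteq D$. The corresponding terms contribute
$$2^{-|D|}\sum_{X,Z\subseteq D}s_D(Z)g(X)g(X\triangle Z).$$
The function $s_D$ is a character of $\mathbb F_2^D$ times $(-1)^{\binom{|Z|}2}=\operatorname{Re}((1-i)i^{|Z|})$. Its sum against any character is therefore at most $\sqrt2\cdot2^{|D|/2}$ in absolute value. By Parseval's identity, the contribution is at most $\sqrt2\cdot2^{-|D|/2}\sum_Xg(X)^2$.

Summing and using $|D|/2=|U\setminus U'|$, we see that the average trace is at most $\sqrt2\,Q(W)^4$. Thus $\|W_B\|_{\rm op}\leqslant2Q(W)$ for some $B$.
\end{proof}

\begin{lemma}\label{tail}
Fix $C\geqslant1$. Let $F$ be a $C$-spread family of order $N$, and let $M=M_m(F)$.
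\begin{enumerate}
\item[(a)] There is an integer $L=L(C)$ such that $\|M\|^2=O(2^{-m/32})$ for $m\leqslant N/L$.
\item[(b)] Uniformly in $m$, we have $\|M\|\leqslant e^{o(N)}$.
\item[(c)] Fix $\kappa>0$. Let $W$ be obtained from $M$ by replacing some entries by zero, including all those with $\Pr(\pi(U)=V)>e^{-\kappa N}$. Then $\|W\|\leqslant e^{-\Omega(N)}$, uniformly in $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with (b) and (c). Let $W$ be obtained by replacing any entries of $M$ by zero. Since $\mu(F)\geqslant C^{-N}$, Lemma~\ref{moment} gives
$$\|W\|^2=\E\langle W,\Lambda^mP_\pi\rangle\leqslant2\big(C^N(N+1)^{4^q}\big)^{1/(2q)}Q(W).$$
Letting $q$ grow slowly, we get $\|W\|^2\leqslant e^{o(N)}Q(W)$. Hence $\|W\|\leqslant e^{o(N)}$, which proves (b).

In (c) we have $r(U)\leqslant e^{-\kappa N}$. Choose $\delta>0$ so that, for every $U$, at most $e^{\kappa N/2}$ sets $U'$ of size $m$ satisfy $|U\setminus U'|\leqslant\delta N$. Then $Q(W)^4\leqslant2^{-\delta N}\|W\|^4+e^{-\kappa N/2}\|W\|^2\leqslant e^{-\Omega(N)}$, and (c) follows.

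For (a), let $m\geqslant1$, $b=\|M\|^2$ and $k=Lm$. Choose a uniformly random $k$-set $R$ of rows, independently of $\pi$. Let $W$ be $\binom Nm/\binom km$ times the submatrix of $M$ indexed by subsets of $R$ and of $\pi(R)$. Then $X=\langle W,\Lambda^mP_{\pi|R}\rangle$ has mean $b$.

The law of $(R,\pi(R),\pi|_R)$ is at most $C^k$ times the uniform law, and $W$ depends only on its first two coordinates. Write $X=(X/Q(W))\,Q(W)$, with $0/0=0$. H\"older's inequality and Lemma~\ref{moment} give
\begin{equation}\label{sample}
b^2\leqslant4\big(C^k(k+1)^{4^q}\big)^{1/q}\,\E\,Q(W)^2.
\end{equation}
The entries of $W$ are at most $C^m/\binom km$ in absolute value, so $r(U)\leqslant(C^2/L)^m$. At most $2^m(2eL)^{m/2}$ sets $U'\subseteq R$ of size $m$ have $|U\setminus U'|\leqslant m/2$. For large $L$ this gives $Q(W)^4\leqslant2^{-m/2}(\|W\|^4+\|W\|^2)$, and so
$$Q(W)^2\leqslant2^{-m/4}(\|W\|^2+1).$$

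Next, $\E\|W\|^2=\binom Nm^2\E\,M(U,\pi(U'))^2$, where $U,U'$ are independent random $m$-subsets of $R$. Condition on $U$ and on $U\cap U'$, and put $j=|U\cap U'|$. The event $\pi(U')=V$ requires $\pi(U\cap U')\subseteq V$ and, given $\pi$, prescribes $U'\setminus U$. Its probability is therefore at most
$$\frac{C^j\binom mj}{\binom Nj\binom{N-m}{m-j}}=\frac{C^j\binom{N-j}{m-j}}{\binom Nm\binom{N-m}{m-j}}\leqslant\frac{C^j}{\binom Nm}\Big(1+\frac1{L-2}\Big)^m.$$
The set $U$ is uniform and independent of $j$. Also $\E\binom ji\leqslant\binom miL^{-i}$, so $\E\,C^j\leqslant(1+C/L)^m$. Thus $\E\|W\|^2\leqslant2^{m/8}b$ for large $L$.

Fix such an $L$, and then fix $q$ so large that the coefficient in~(\ref{sample}) is $O(2^{m/16})$. We obtain $b^2\leqslant O(2^{-m/16})(b+1)$, which proves (a).
\end{proof}

\section{Cuts in spread codes}\label{s5}

In this section and the next, $n$ runs through an infinite sequence and $A\subseteq\Sym_n$ is a $4$-spread code. All objects depend on $n$, and we pass to subsequences when needed. An estimate proved for every sequence of choices holds uniformly over those choices.

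A \emph{state} is a pair $(B,\rho)$, where $B\subseteq A$ is nonempty and every member of $B$ contains the matching $\rho$. Its \emph{residual family} is $B(\rho)$, of order $N=n-|\rho|$. The kernel and the spreadness of a state are those of its residual family. Kernels are padded with zeros to size $n\times n$. A subfamily $B\subseteq A$ is regarded as the state $(B,\varnothing)$. A state $(B',\rho')$ lies \emph{inside} $(B,\rho)$ if $B'\subseteq B$ and $\rho'\supseteq\rho$.

The \emph{deficit} of a state is
$$D=\ln\frac{4^{|\rho|}\mu(A)}{\mu(B(\rho))}\geqslant0.$$
Its \emph{cost} is $|\rho|+D$, and it is \emph{thick} if its cost is $o(n)$. Since $A$ is $4$-spread, the residual family satisfies
\begin{equation}\label{four}
\Pr(\sigma\subseteq\pi)\leqslant\frac{e^D4^{|\sigma|}}{(N)_{|\sigma|}},\qquad \Pr(\pi(U)=V)\leqslant\frac{e^D4^{|U|}}{\binom N{|U|}}.
\end{equation}
For a thick state, the last bound is $e^{-\Omega(n)}$ when $|U|/n$ stays in a compact subinterval of $(0,1/2)$.

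Put $C_0=4e^{30}$. We use three operations on states.
\begin{enumerate}
\item Keeping a proportion $p$ of $B$ adds $\ln(1/p)$ to the deficit.
\item To \emph{pin} $k$ further edges is to add them to $\rho$ and keep the members that contain them. If their probability is $p/(N)_k$, this adds $k\ln4+\ln(1/p)$ to the deficit. The most popular edge at a vertex has $p\geqslant1$.
\item To \emph{spread} a state is to pin a matching $\sigma$ maximizing $\mu(B(\rho\cup\sigma))/C_0^{|\sigma|}$. The result is $C_0$-spread. The deficit falls by at least $30|\sigma|$, so the cost does not increase.
\end{enumerate}

A \emph{refinement} of a state is obtained by pinning $k=O(1)$ edges and keeping, in all, a proportion $\Omega(n^{-k})$ of its members. We allow $k=0$. Refinements of thick $O(1)$-spread states are thick and $O(1)$-spread. Such a state is \emph{regular with limit $Z$} if $Z$ has entries $O(1/n)$ and every refinement has a kernel $Y$ with $\|Y-Z\|=o(1)$. Refinements inherit this property.

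\begin{lemma}\label{product}
Let $F$ be the residual family of a regular state with limit $Z$. For fixed $k$,
$$\sum_{e_1,\ldots,e_k}\Big|\Pr(e_1,\ldots,e_k\in\pi)-\prod_iZ(e_i)\Big|=o(n^k),$$
where the sum is over pairwise disjoint edges. Moreover, $\|M_k(F)-\Lambda^kZ\|=o(1)$.
\end{lemma}
\begin{proof}
Fix $\delta>0$ and put $\sigma=(e_1,\ldots,e_{k-1})$. If $\sigma$ has probability at least $\delta n^{1-k}$, regularity and the Cauchy--Schwarz inequality give $\sum_{e_k}|\Pr(e_k\mid\sigma)-Z(e_k)|=o(n)$. The probabilities of all $\sigma$ sum to at most $n^{k-1}$, and those below the threshold sum to at most $\delta n^{k-1}$. Since $\delta$ is arbitrary, the first claim follows by induction on $k$.

Each summand is $O(n^{-k})$, so their squares sum to $o(1)$. Expanding the minors proves the second claim.
\end{proof}

A state \emph{has the cut} $(S,T)$ if $|S|,|T|=n/2+o(n)$ and no edge of a member of its residual family crosses $(S,T)$. Let $u$ and $v$ have entries $n^{-1/2}$ on $S$ and $T$ respectively, and $-n^{-1/2}$ elsewhere. The \emph{correlation} of two cuts is $\theta=\langle u_1,u_2\rangle\langle v_1,v_2\rangle$.

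\begin{lemma}\label{regular}
(a) Inside every thick state there is a regular state.

(b) A thick $O(1)$-spread state with cut $(S,T)$ is regular with limit $J/n+uv^T$.
\end{lemma}
\begin{proof}
(a) Consider first any thick $O(1)$-spread state with kernel $Y$. The variable $\langle P_\pi,Y\rangle$ is bounded and has mean $\|Y\|^2$. It is therefore at least $\|Y\|^2-1/n$ on a proportion $\Omega(1/n)$ of the members. Keep these members and spread; call this \emph{trimming}. It adds $O(\ln n)$ to the cost. Only $o(n)$ edges are pinned, so every refinement of the trimmed state has a kernel $Y'$ with
\begin{equation}\label{trim}
\langle Y',Y\rangle\geqslant\|Y\|^2-o(1).
\end{equation}

Let $s_0$ be the cost of the given state. For $s\geqslant s_0$ with $s=o(n)$, let $f(s)$ be the largest squared norm of the kernel of a $C_0$-spread state inside it with cost at most $s$. The function $f$ is nondecreasing, and $1\leqslant f\leqslant C_0$. Hence some $s\in[s_0,s_0+\sqrt n\ln n]$ satisfies $f(s+\sqrt n)\leqslant f(s)+o(1)$.

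Take a state attaining $f(s)$, let $Z$ be its kernel, and trim it. Let $Y'$ be the kernel of any refinement of the result. By~(\ref{trim}), $\langle Y',Z\rangle\geqslant\|Z\|^2-o(1)$. Trimming this refinement gives a state of cost at most $s+\sqrt n$, whose kernel has norm at least $\|Y'\|-o(1)$, again by~(\ref{trim}). Thus $\|Y'\|\leqslant\|Z\|+o(1)$, and so $\|Y'-Z\|=o(1)$.

(b) Let $Y$ be the kernel of a refinement, and put $Z=J/n+uv^T$ and $X=Y-Z$. On either side, a residual member is a bijection of order $a=n/2+o(n)$. By~(\ref{four}), each such bijection has probability at most $e^{o(n)}4^a/(N)_a=e^{o(n)}/a!$.

The entries of $X$ are $O(1/n)$. For a uniform bijection, Maurey's inequality shows that the sum of $X$ over its edges deviates from its mean by a fixed amount with probability $e^{-\Omega(n)}$. This bound survives multiplication by $e^{o(n)}$. Adding the two sides gives $\langle Y,X\rangle=\langle Z,X\rangle+o(1)$, that is, $\|X\|^2=o(1)$.
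\end{proof}

\begin{lemma}\label{count}
Let $F_1,F_2$ be the residual families of regular states. Suppose that, after relabelling $O(1)$ vertices, they have the same $N$ rows and $N$ columns. Assume one of the following.
\begin{enumerate}
\item[(I)] $F_1=F_2$, the second singular value of the kernel is $1-\Omega(1)$, and for every fixed $\varepsilon>0$ we have $\Pr(\pi(U)=V)\leqslant e^{-\Omega(n)}$ whenever $\varepsilon n\leqslant|U|\leqslant N/2$.
\item[(II)] The states have cuts whose correlation satisfies $|\theta|\leqslant1-\Omega(1)$.
\item[(III)] The states have the same cut, and the relabelling preserves its sides.
\end{enumerate}
In case (III) call the two sides \emph{blocks}; otherwise there is one block. Then, for large $n$, there are $\pi\in F_1$ and $\tau\in F_2$ such that on each block $\pi\cup\tau$ is one directed cycle together with at most one common edge. The common edges avoid the relabelled vertices.
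\end{lemma}
\begin{proof}
Pass to refinements in which the sign on each block is constant. On each block the kernels have inner product $\Omega(1)$. Indeed, it is at least $1$ in case (I), and by Lemma~\ref{regular}(b) it is $1+\theta+o(1)$ in case (II) and $1+o(1)$ in case (III). The entries are $O(1/n)$, so $\Omega(n^2)$ edges of the block have probability $\Omega(1/n)$ in both families.

Pinning such an edge in both families reduces the order of the block by one and preserves the sign of $\tau^{-1}\pi$. Do this at most once in each block, avoiding the relabelled vertices. We may then assume that $\tau^{-1}\pi$ always has sign $(-1)^{N_j-1}$ on the $j$th block, whose order is $N_j$.

Order the blocks consecutively, and let $\Pi=\bigoplus_j(I-J/N_j)$. Multiply the identities of Lemma~\ref{hook} over the blocks and average over independent $\pi,\tau$. It suffices to prove that
$$\Sigma=\sideset{}{'}\sum_{\mathbf m}(-1)^m a_{\mathbf m}>0,\qquad a_{\mathbf m}=\langle(\Lambda^m\Pi)M_1^{\mathbf m}(\Lambda^m\Pi),M_2^{\mathbf m}\rangle.$$
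Here $\mathbf m=(m_j)$, $0\leqslant m_j\leqslant(N_j-1)/2$ and $m=\sum_j m_j$. The matrix $M_i^{\mathbf m}$ is the part of $M_m(F_i)$ indexed by sets with $m_j$ elements in block $j$. Note that $\Lambda^m\Pi$ is an orthogonal projection.

For $m\leqslant N/L$, Lemma~\ref{tail}(a) gives $|a_{\mathbf m}|=O(2^{-m/32})$. We claim that $|a_{\mathbf m}|\leqslant e^{-\Omega(n)}$ for $m>N/L$. In case (I) this follows from Lemma~\ref{tail}(c). In case (III), some $m_j$ lies between $N/(2L)$ and $n/4+o(n)$. Applying~(\ref{four}) to the part of $U$ in that block, we can again use Lemma~\ref{tail}(c).

In case (II), fix a small $\varepsilon>0$, and apply~(\ref{four}) to the parts of $U$ on the two sides of the cut $(S_i,T_i)$ of $F_i$. It follows that $\Pr(\pi(U)=V)\leqslant e^{-\Omega(n)}$ in $F_i$ unless $U\cup V$ differs from one of these sides in at most $\varepsilon n$ vertices. Let $G_i$ be the part of $M_i^{\mathbf m}$ on these exceptional pairs. By Lemma~\ref{tail}(b),(c),
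$$|a_{\mathbf m}-\langle(\Lambda^m\Pi)G_1(\Lambda^m\Pi),G_2\rangle|\leqslant e^{-\Omega(n)}.$$
The $(U,U')$ minor of $I-J/N$ has two equal rows when $|U\setminus U'|\geqslant2$. So the projections move the support of $G_1$ by only $O(1)$ vertices. Since $\theta\leqslant1-\Omega(1)$, each side of one cut differs from each side of the other in $\Omega(n)$ vertices. For small $\varepsilon$ the last inner product is therefore zero. This proves the claim.

Put $X_i=\Pi Y(F_i)\Pi$. For fixed $m$, Lemma~\ref{product} shows that the terms $a_{\mathbf m}$ with $\sum_jm_j=m$ sum to $\langle\Lambda^mX_1,\Lambda^mX_2\rangle+o(1)$. Since $\|X_i\|=O(1)$, the estimates above and~(\ref{det}) give
$$\Sigma=\det(I-X_1X_2^T)+o(1).$$
In case (I) the determinant is $\prod_i(1-s_i^2)$, where $\sum_i s_i^2=O(1)$ and $\max_i s_i\leqslant1-\Omega(1)$. In case (II) it is $1-\theta+o(1)$, and in case (III) it is $1+o(1)$. In each case it is bounded below by a positive constant.
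\end{proof}

Call a state \emph{good} if it is thick, is $C_0$-spread and has a cut.

\begin{lemma}\label{cut}
Inside every thick state there is, along a subsequence, a good state.
\end{lemma}
\begin{proof}
By Lemma~\ref{regular}(a) we may assume that the state is regular. Suppose that along a subsequence there are $U,V$ with $\Omega(n)\leqslant|U|\leqslant N/2$ and $\Pr(\pi(U)=V)\geqslant e^{-o(n)}$. Then $|U|=n/2-o(n)$ by~(\ref{four}). Keeping the members with $\pi(U)=V$ and spreading gives a good state.

Otherwise the probability condition in Lemma~\ref{count}(I) holds. Suppose that the second singular value of the kernel tends to $1$ along a subsequence. Cheeger's inequality gives $S,T$ with $0<h=|S|+|T|\leqslant N$ and $\E(h-2|\pi(S)\cap T|)=o(h)$. Spreadness gives $\E|\pi(S)\cap T|=O(h^2/n)$, so $h=\Omega(n)$.

For at least half of the members, the sets $U=S\cap\pi^{-1}(T)$ and $V=\pi(U)$ omit only $o(n)$ vertices of $S\cup T$. There are $e^{o(n)}$ such pairs. One of them has probability $e^{-o(n)}$, which was excluded. Hence Lemma~\ref{count}(I) applies and gives two adjacent members of $A$, a contradiction.
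\end{proof}

\section{The structure of spread codes}\label{s6}

Lemma~\ref{cut} gives a cut only for a small part of $A$. To compare different parts, consider two states $(B_1,\rho_1)$ and $(B_2,\rho_2)$. Direct the edges of the first from rows to columns and those of the second from columns to rows. We say that a union is \emph{acyclic} if it has no directed cycle, where a common edge counts as a cycle. An acyclic union $\rho_1\cup\rho_2$ consists of vertex-disjoint maximal directed paths, which we simply call its \emph{paths}.

\begin{lemma}\label{clean}
Let $(B_1,\rho_1)$ be thick and $O(1)$-spread. Let $\rho_2$ be a matching with $o(n)$ edges such that $\rho_1\cup\rho_2$ is acyclic. Then $\pi\cup\rho_2$ is acyclic for a proportion $1-o(1)$ of the members $\pi\in B_1$. The same holds with the two directions exchanged.
\end{lemma}
\begin{proof}
Let $t=o(n)$ be the number of paths. A cycle in $\pi\cup\rho_2$ consists of $k\geqslant1$ of these paths joined by $k$ residual edges of $\pi$. Its probability of occurring is at most $O(1)^k/(N)_k$, and there are at most $t^k$ choices. The sum over $1\leqslant k\leqslant t$ is $o(1)$.
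\end{proof}

\begin{lemma}\label{link}
Let $(B_1,\rho_1)$ and $(B_2,\rho_2)$ be good states with $\rho_1\cup\rho_2$ acyclic. Neither of the following can hold along a subsequence.
\begin{enumerate}
\item[(a)] The correlation of their cuts satisfies $|\theta|\leqslant1-\Omega(1)$.
\item[(b)] They have the same cut, and some path $P_0$ has its ends on different sides.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that (a) or (b) holds. We join paths in rounds, until at most one remains in case (a), or only one besides $P_0$ remains in case (b).

In case (a), any two paths may be selected for a round. In case (b), let $P_0$ run from side $1$ to side $2$. For $\pi\in B_1$ and $\tau\in B_2$, the union $\pi\cup\tau$ consists of directed cycles, and all its crossing edges are pinned. Thus equally many paths run from side $1$ to side $2$ as from side $2$ to side $1$. If there are at least two paths besides $P_0$, we can therefore select two of them such that the first ends on the side where the second starts.

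\emph{Step 1: finding a connection.} Let $e$ be the end of the first selected path and $s$ the start of the second. We choose a random directed path $e=z_0,z_1,\ldots,z_\ell=s$, where $\ell\in\{5,6\}$ has the required parity. The direction of an edge determines the state to which it belongs. Take the first and last edges from random members of their states, using one independent member for each state. Take $z_2,\ldots,z_{\ell-2}$ independently and uniformly among the rows or columns, as appropriate.

For each state, its $k\leqslant2$ outer edges have joint probability at least $n^{-k}/10$, except on an event of probability at most $1/10$. Discard these two exceptional events.

Given the outer edges, with probability $\Omega(1)$ no middle edge crosses the cut of its own state. In case (b), it suffices to stay on the side containing $e$ and $s$. In case (a), one of $|\langle u_1,u_2\rangle|$ and $|\langle v_1,v_2\rangle|$ is $1-\Omega(1)$, say the first. Then each of the four intersections of the sides of the two cuts contains $\Omega(n)$ rows. One of $z_2,\ldots,z_{\ell-2}$ is a row. Choose the other vertices successively from both ends, each on the required side, and choose this row last.

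By spreadness, the internal vertices are distinct and are not covered by $\rho_1\cup\rho_2$ with probability $1-o(1)$. Now fix one state and condition on its outer edges, which gives a refinement. Its $j$ middle edges still have a joint law that is $O(1)$ times the uniform law. Indeed, each of their ends is either uniform or comes from an outer edge of the other state. By Lemmas~\ref{product} and~\ref{regular}(b), all but $o(n^{2j})$ of the $j$-tuples of noncrossing edges have probability at least $n^{-j}$ in this refinement.

There is therefore a connection with new internal vertices such that, in each state, its $i$ edges have joint probability at least $n^{-i}/10$. Pin these edges. The number of paths falls by one, and the sum of the deficits rises by at most $6\ln4+2\ln10+o(1)<13$.

\emph{Step 2: restoring spreadness.} Both states are still $O(1)$-spread. Discard from $B_1$ the members $\pi$ for which $\pi\cup\rho_2$ has a cycle. In case (b), also discard those with a residual edge from an end of $P_0$ to another vertex covered by $\rho_2$. By Lemma~\ref{clean} and spreadness, this removes a proportion $o(1)$. Now spread the first state. Then do the same for the second, using the new $\rho_1$.

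The union remains acyclic, and each newly pinned edge creates at most one path. In case (b), $P_0$ may be extended by noncrossing edges, but it is not joined to a path containing a crossing edge. Its ends thus remain on different sides.

\emph{Step 3: termination.} Let $t$ be the number of paths, and let $D_1,D_2$ be the deficits. Spreading does not increase $t+(D_1+D_2)/30$. The rest of a round reduces $t$ by one and raises $D_1+D_2$ by less than $15$. So this nonnegative quantity, initially $o(n)$, falls by at least $1/2$ in each round. Each round raises the total cost by at most $21$. There are consequently $o(n)$ rounds, and all costs stay below one fixed function that is $o(n)$. In particular, the estimates in Steps 1 and 2 hold uniformly throughout.

If no paths remain, the residual families have the same vertices. Otherwise each block, in the sense of Lemma~\ref{count}, contains exactly one end $e$ of a path and one start $s$. If one is a row and the other a column, pin an edge of probability $\Omega(1/n)$ from $e$ to an uncovered vertex, and take that vertex as the new $e$. Now identify $e$ with $s$. The two residual families have the same vertices, so Lemma~\ref{count}(II) or (III) applies.

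Undoing the identification turns the directed cycle in each block into a directed path from $e$ to $s$. With the pinned paths, these form a single directed cycle. All remaining edges are common. Hence two members of $A$ are adjacent, a contradiction.
\end{proof}

\begin{theorem}\label{structure}
There are absolute constants $c>0$ and $n_0$ with the following property. If $n\geqslant n_0$ and $A\subseteq\Sym_n$ is a $4$-spread code, then there are $S,T$ with $n/4\leqslant|S|=|T|\leqslant n/2$ such that
$$\Pr_{\pi\in A}(\pi(S)=T)\geqslant\tfrac12-e^{-cn}.$$
\end{theorem}
\begin{proof}
Otherwise there is a sequence of $4$-spread codes for which all these probabilities are less than $1/2-\varepsilon_n$, where $\varepsilon_n=e^{-o(n)}$.

By Lemma~\ref{cut}, $A$ contains a good state. Let $\rho$ be its matching and $(S,T)$ its cut. Let $x(\pi)$ be the proportion of the edges of $\pi$ that cross $(S,T)$, so that $x(\pi)=(1-\langle P_\pi,uv^T\rangle)/2$. By Lemma~\ref{regular}(b), on a good state whose cut has correlation $\theta$ with $(S,T)$ we have
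\begin{equation}\label{mean}
\E\,x(\pi)=(1-\theta)/2+o(1).
\end{equation}

\emph{Step 1: most members have $x$ close to $0$ or $1$.} Suppose that for some fixed $\varepsilon>0$, along a subsequence, at least a proportion $\varepsilon$ of $A$ has $\varepsilon\leqslant x\leqslant1-\varepsilon$. Discard the members that form a cycle with $\rho$. By Lemmas~\ref{clean} and~\ref{cut}, the remaining family contains a good state. Then~(\ref{mean}) contradicts Lemma~\ref{link}(a).

Replacing $T$ by its complement replaces $x$ by $1-x$. We may thus assume that $B=\{\pi\in A:x(\pi)\leqslant1/2\}$ has at least $|A|/2$ members. It contains a subfamily $B_0$ with at least $|A|/3$ members on which $x=o(1)$. The family $B_0$ is $12$-spread.

\emph{Step 2: correcting the cut.} For a vertex $z$, let $p(z)$ be the probability in $B_0$ that its edge crosses $(S,T)$. Then $\sum_zp(z)=o(n)$. Move the $o(n)$ vertices with $p(z)>1/2$ to the opposite side, and keep the notation $S,T,x,p$ for the new cut. The families $B$ and $B_0$ are unchanged. Any given vertex is matched to a moved vertex with probability $o(1)$. Hence now $p(z)\leqslant1/2+o(1)$ for every $z$, and the set $K=\{z:p(z)\geqslant1/10\}$ has size $o(n)$. Also $x\leqslant1/2+o(1)$ on $B$, and $x=o(1)$ on $B_0$.

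We claim that inside every thick subfamily of $B$ there is, along a subsequence, a good state whose cut is exactly $(S,T)$. Take a good state inside it. By Lemmas~\ref{clean} and~\ref{cut}, take a second good state inside $B_0$ such that the pinned union is acyclic. By~(\ref{mean}), the second cut has correlation $1-o(1)$ with $(S,T)$. Lemma~\ref{link}(a) then shows that the correlation of the first cut with $(S,T)$ has no limit points other than $\pm1$. The value $-1$ is excluded by~(\ref{mean}).

After exchanging the names of its sides if necessary, the first cut therefore differs from $(S,T)$ in $o(n)$ vertices. Successively pin the most popular edge at each of these vertices that is not yet covered, and then spread. This proves the claim.

\emph{Step 3: the cut is exact.} Let $B^*$ consist of the members of $B$ that have a crossing edge with an end outside $K$. Suppose that $B^*$ is thick along a subsequence. Take a good state $(B_1,\rho_1)$ inside $B^*$ with cut $(S,T)$. Then $\rho_1$ contains a crossing edge $(y,z)$ with an end outside $K$.

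Consider the members $\tau\in B_0$ such that $\rho_1\cup\tau$ is acyclic, and the edges of $\tau$ at $y$ and $z$ are noncrossing and lead to vertices not covered by $\rho_1$. Their proportion in $B_0$ is at least $1-1/2-1/10-o(1)$. Inside this family take a good state $(B_2,\rho_2)$ with cut $(S,T)$. The path of $\rho_1\cup\rho_2$ through $(y,z)$ has at most three edges, and exactly one of them crosses. This contradicts Lemma~\ref{link}(b). Thus $|B^*|\leqslant e^{-\Omega(n)}|A|$.

Outside $B^*$, both ends of every crossing edge of a member of $B$ lie in $K$. Hence $p(z)\leqslant12|K|/n+o(1)=o(1)$ for every $z$, so $K$ is empty for large $n$. Every $\pi\in B\setminus B^*$ then satisfies $\pi(S)=T$, and these members form a proportion at least $1/2-e^{-\Omega(n)}$ of $A$. Complementing both $S$ and $T$ if necessary, we have $n/2-o(n)\leqslant|S|\leqslant n/2$. This contradicts the choice of $A$.
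\end{proof}

\section{The values of $\alpha_n$ and $\chi_n$}\label{s7}

\begin{theorem}\label{main}
There are absolute constants $c_1,c_2>0$ such that, for all $n\geqslant2$,
$$c_1\Phi(n)\leqslant\frac{n!}{\alpha_n}\leqslant\chi_n\leqslant
\begin{cases}
c_2\,\Phi(n),&\text{if $n$ is a power of two};\\
c_2\,n^2\Phi(n),&\text{otherwise}.
\end{cases}$$
\end{theorem}
\begin{proof}
By Lemma~\ref{colour}, only the first inequality needs a proof. For $x\geqslant1$, put
$$w(x)=\frac{4^x}{\Phi(x)}\Big(1-\frac1{2\sqrt x}\Big),\qquad\Psi(x)=\frac{4^x}{w(x)}\geqslant\Phi(x).$$
The function $w$ is increasing.

Given a code $A\subseteq\Sym_n$, choose a matching $\rho$ with $|\rho|<n$ that maximizes $\mu(A(\rho))\Psi(n-|\rho|)$. After relabelling, $F=A(\rho)$ is a code of order $N=n-|\rho|$. Every matching $\sigma$ with $m<N$ edges satisfies
$$\mu(F(\sigma))\leqslant4^m\frac{w(N-m)}{w(N)}\mu(F).$$
Since $N-1$ edges determine a permutation, $F$ is $4$-spread. Summing over the bijections between two $m$-sets $S,T$ gives
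$$\Pr_{\pi\in F}(\pi(S)=T)\leqslant p_m:=\frac{4^mw(N-m)}{w(N)\binom Nm}.$$

For $N/4\leqslant m\leqslant N/2$ we have $p_{m-1}/p_m\leqslant3/4+o(1)$. So, for large $N$, the largest $p_m$ in this range is $p_{\lfloor N/2\rfloor}$. By~(\ref{phi}) and Stirling's formula,
$$p_{\lfloor N/2\rfloor}=
\begin{cases}
\frac12-\frac{\sqrt2-1}{4\sqrt N}+O(1/N),&\text{if $N$ is even};\\
\frac14+o(1),&\text{if $N$ is odd}.
\end{cases}$$
This contradicts Theorem~\ref{structure} unless $N$ is at most an absolute constant $N_0$. Consequently
$$\mu(A)\Phi(n)\leqslant\mu(A)\Psi(n)\leqslant\mu(F)\Psi(N)\leqslant\max_{1\leqslant j\leqslant N_0}\Psi(j),$$
which completes the proof.
\end{proof}

\begin{corollary}\label{mr}
Label the edges of $K_{n,n}$ by elements of a finite abelian group $\Gamma$ so that every simple cycle has a nonzero alternating sum. Then $|\Gamma|\geqslant c_1\Phi(n)$.
\end{corollary}
\begin{proof}
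As observed in~\cite{KLR}, the sum of the labels on a perfect matching is a proper colouring of $\Sym_n(H)$.
\end{proof}

Consider an $n\times n$ grid code with one parity check in each row, one in each column and one global check. If it is maximally recoverable, its global check gives such a labelling over its field~\cite{G,BDG}. The field therefore has at least $c_1\Phi(n)=4^{n-O(\log^2n)}$ elements.

\section{Further discussions}

The proof of Theorem~\ref{structure} is by contradiction along a sequence, and we have not obtained an explicit value of $c_1$. The factor $n^2$ in Theorem~\ref{main} comes from the odd numbers among the $\lceil n/2^i\rceil$.

\begin{open}
What is the order of magnitude of $\alpha_n\Phi(n)/n!$ when $n$ is not a power of two?
\end{open}

For powers of two, Theorem~\ref{main} shows that the chromatic number cannot improve Corollary~\ref{mr} by more than a constant factor. On the other hand, the labelling constructed in~\cite{KLR} uses a group of order $8^n$.

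\begin{open}
Is there an $\varepsilon>0$ such that every group in Corollary~\ref{mr} has order at least $(4+\varepsilon)^n$ for large $n$?
\end{open}

\end{document}
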